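\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\That}{\widehat{\mathcal{T}}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\db}{d^{\mathrm{b}}}
\newcommand{\dmin}{d^\star_{\min}}
\newcommand{\Cclipped}{C^\star_{\mathrm{clipped}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\argmax}{\operatorname*{arg\,max}}

\title{A Short Proof of the Sample Complexity Bound for Offline\\ Discounted Reinforcement Learning under Recursive Entropic Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

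\begin{document}

\maketitle

\begin{abstract}
We revisit offline reinforcement learning in finite discounted Markov decision processes whose objective is the recursive entropic risk measure (ERM) with parameter $\beta\neq0$. Bahrami, Mortensen, and Talebi recently bounded the sample complexity of their pessimistic algorithm, ERM-VI-LCB, for both signs of $\beta$. We give a short, self-contained proof of their theorem. It rests on one Chernoff bound and on the contraction property of Bellman operators, and it uses no absorbing MDPs, covering arguments, or variance estimates. For the same algorithm, the proof also lowers the required sample size by a factor equal to the number of states times a logarithm, and it gives near-optimality from every initial state.
\end{abstract}

\section{Introduction}

An agent that maximizes expected return in reinforcement learning (RL) is indifferent to how much that return fluctuates. The entropic risk measure (ERM) is a classical way to express an attitude toward such fluctuations \cite{howard}, and applying it recursively, at each step, preserves the Bellman equations \cite{bauerle}. Where risk matters, experimentation is often ruled out too. The agent must then learn from previously recorded transitions, which is the problem of \emph{offline RL}.

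Bahrami, Mortensen, and Talebi \cite{BMT} study this problem in finite discounted Markov decision processes (MDPs). They propose a penalized value iteration called ERM-VI-LCB. Their main theorem \cite[Theorem~1]{BMT} bounds the number of samples it needs under single-policy coverage, for risk-averse and risk-seeking agents alike. Any proof of this theorem faces two difficulties. The computed value function depends on the very samples used to estimate its risk. Moreover, the ERM is the logarithm of a mean that may be exponentially small, so a crude concentration bound doubles the exponent in the result. We show that each difficulty can be resolved in a few lines.

\subsection{Main Contributions and Paper Organization}

We reprove \cite[Theorem~1]{BMT}, for the unmodified algorithm and the full range of parameters, in a stronger form (Theorem~\ref{thm:main}). Each of the three technical components of the original proof is replaced.

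\begin{itemize}
\item \emph{Statistical dependence.} The proof in \cite{BMT} builds a one-parameter family of absorbing MDPs for each state and shows that their values are Lipschitz in the parameter. It then takes a union bound over a grid, and transfers the estimate first to the empirical fixed point and then to the last iterate. We use a single auxiliary vector for each state-action pair: the fixed point obtained by putting the \emph{true} backup of that pair into the empirical Bellman operator. Pessimism follows from three one-line inequalities (Lemma~\ref{lem:pessimism}). This step is a one-sided adaptation of the residual bracketing of Zurek and Chen \cite{ZC}.

\item \emph{Concentration.} The proof in \cite{BMT} combines the Bernstein and Bhatia--Davis inequalities and then handles the logarithm in four cases. We observe that the ERM is a Lipschitz function of the \emph{square root} of a mean, with a constant of just the required size. Since the square root of an empirical mean has Gaussian tails, this yields a one-term bound for every sample size (Lemma~\ref{lem:erm}).

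\item \emph{Coverage.} The proof in \cite{BMT} bounds occupancy-weighted sums of inverse counts by sorting the state-action pairs into four classes. We bound each relevant count directly, with the same square-root inequality. This is also where a factor of the number of states is saved.
\end{itemize}

The lower bound in \cite[Theorem~2]{BMT} is a separate result, and we do not revisit it.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} fixes the setting. The algorithm and the theorem are stated in Section~\ref{sec:algorithm}, the theorem is proved in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusions} concludes. The appendix proves every lemma from first principles.

\section{Related Work}
\label{sec:related}

\subsection{Risk-neutral RL}

Pessimism under single-policy coverage is analyzed in \cite{rashidinejad,jin}, and Li et al.\ \cite{li} obtain the minimax rate for discounted MDPs. Our proof keeps the outline common to these works and to \cite{BMT}: the computed value is shown to be at most the value of the output policy, and not far below the optimal value. To reuse the same samples across iterations, \cite{li} and \cite{BMT} rely on the leave-one-out technique of Agarwal, Kakade, and Yang \cite{agarwal}, which covers a family of absorbing MDPs by a finite grid.

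The closest work in technique is that of Zurek and Chen \cite{ZC}, on risk-neutral plug-in planning with a generative model. They use the monotonicity of a scalar Bellman residual along the absorbing family to control a deviation term by its values at two endpoints. The idea of replacing the grid by a few auxiliary values, including values of an MDP in which one action is forced at one state, is theirs. Our observation is that pessimism concerns only the sign of the true Bellman residual at the selected action. One auxiliary value then suffices, the absorbing family can be omitted, and linearity of the backup plays no role.

\subsection{Risk-sensitive RL}

For discounted recursive ERM with a generative model, Mortensen and Talebi \cite{MT} prove upper and lower bounds, and Bahrami et al.\ \cite{BMTgen} close the exponential gap between them. The latter work bounds the variance of the exponentiated value by the Bhatia--Davis inequality, as do Essakine and Vernade \cite{EV} for finite horizons. We use instead a square-root tail bound, which for binomial variables goes back to Okamoto \cite{okamoto}. In the offline setting, the proof in \cite{BMT} is the only earlier proof of their theorem that we know of. That paper also surveys risk-sensitive offline RL more broadly.

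\section{Background}
\label{sec:background}

\paragraph{Notations.} We write $\|\cdot\|$ for the maximum norm, $[x]_+=\max\{x,0\}$, and $\Delta(\cS)$ for the set of distributions on $\cS$. Inequalities, positive parts, and the addition of scalars act on vectors entrywise.

\subsection{Entropic Risk Measure}

Fix $\beta\neq0$ and a finite set $\cS$ of size $S$. The ERM of $v\in\R^S$ under $q\in\Delta(\cS)$ is
\[
\rho_q(v):=-\frac1\beta\log\sum_{x\in\cS}q(x)e^{-\beta v(x)}.
\]
Whatever the sign of $\beta$, the definition gives, for all $c\in\R$,
\begin{equation}\label{eq:rho}
\rho_q(0)=0,\qquad \rho_q(v+c)=\rho_q(v)+c,\qquad u\le v\ \Longrightarrow\ \rho_q(u)\le\rho_q(v).
\end{equation}

\subsection{Discounted Markov Decision Processes with Entropic Risk}

Consider an MDP with state space $\cS$, an action space $\cA$ of size $A$, an unknown kernel $P$, known rewards $R(s,a)\in[0,1]$, and a discount factor $\gamma\in(0,1)$. Put $H:=1/(1-\gamma)$ and $\cV:=[0,H]^S$. The risk parameter enters the bounds through
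\[
h:=\frac{e^{\beta H}+e^{-\beta H}-2}{\beta^2}\qquad\text{and}\qquad h':=\frac{e^{|\beta|H}-1}{|\beta|}\ \ge\ H\ \ge\ 1 .
\]
With $\rho_{s,a}:=\rho_{P(\cdot|s,a)}$, the true backup at $(s,a)$ and the Bellman operator of a policy $\pi:\cS\to\cA$ are
\[
\cT_{s,a}(v):=R(s,a)+\gamma\rho_{s,a}(v),\qquad (\cT^\pi v)(s):=\cT_{s,\pi(s)}(v).
\]
The value $V^\pi\in\cV$ is the unique fixed point of $\cT^\pi$. Some stationary deterministic policy $\pi^\star$ is optimal from all states at once \cite{bauerle}, and we write $V^\star=V^{\pi^\star}$. For an initial distribution $\nu$, let $V^\pi(\nu):=\sum_s\nu(s)V^\pi(s)$ and
\[
d^\star(s):=(1-\gamma)\sum_{t\ge0}\gamma^t\,\PP(s_t=s\mid s_0\sim\nu;\pi^\star),\qquad \dmin:=\min_s d^\star(s).
\]

\subsection{Offline RL under Recursive ERM}

The learner sees $N$ independent triples $(s_i,a_i,s_i')$, where $(s_i,a_i)\sim\db\in\Delta(\cS\times\cA)$ and $s_i'\sim P(\cdot|s_i,a_i)$. Coverage is measured by the clipped concentrability coefficient of \cite{li}, which for the deterministic policy $\pi^\star$ reads
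\[
\Cclipped:=\max_{s}\frac{\min\{d^\star(s),1/S\}}{\db(s,\pi^\star(s))}.
\]
We assume $\dmin>0$ and $\Cclipped<\infty$, since otherwise the theorem of \cite{BMT} asserts nothing. As $d^\star$ sums to one, $\dmin\le1/S$, and therefore
\begin{equation}\label{eq:coverage}
\db(s,\pi^\star(s))\ \ge\ \dmin/\Cclipped\qquad\text{for all }s\in\cS.
\end{equation}

\section{The ERM-VI-LCB Algorithm}
\label{sec:algorithm}

We recall the algorithm of \cite{BMT}. Let $N(s,a)$ be the number of samples at $(s,a)$, let $\widehat P(\cdot|s,a)$ be the empirical distribution of their next states, and put $\widehat\rho_{s,a}:=\rho_{\widehat P(\cdot|s,a)}$. Given $\delta\in(0,1)$, set $\ell:=\log(4SANH/\delta)>1$. The penalty is
\[
b(s,a):=\min\Bigg\{H,\ 4\sqrt2\Bigg(\sqrt{\frac{h\ell}{N(s,a)}}+\frac{h'\ell}{N(s,a)}\Bigg)+\frac4N\Bigg\},
\]
with $b(s,a):=H$ if $N(s,a)=0$. In that case we take $\widehat P(\cdot|s,a)$ to be uniform; the choice does not affect the algorithm.

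\paragraph{The pessimistic Bellman operator.} Define
\[
\That_{s,a}(v):=\big[R(s,a)+\gamma\widehat\rho_{s,a}(v)-b(s,a)\big]_+,\qquad (\That v)(s):=\max_{a}\That_{s,a}(v).
\]
The following standard facts are all that we need from dynamic programming.

\begin{lemma}[Contraction and Comparison]\label{lem:comparison}
Each map $\phi$ of the form $\cT_{s,a}$, $\That_{s,a}$, or $\max_a\That_{s,a}$ sends $\cV$ into $[0,H]$ and satisfies
\begin{equation}\label{eq:contraction}
\phi(u)-\phi(w)\le\gamma\,\big\|[u-w]_+\big\|\qquad\text{for all }u,w\in\cV.
\end{equation}
Any operator $F:\cV\to\cV$ whose coordinates are such maps is a $\gamma$-contraction and has a unique fixed point. Moreover, for $u,w\in\cV$ and $c,c'\ge0$,
\begin{equation}\label{eq:comparison}
u\le Fu+c\quad\text{and}\quad Fw\le w+c'\qquad\Longrightarrow\qquad u\le w+H(c+c').
\end{equation}
\end{lemma}

\paragraph{The algorithm.} For an integer $k\ge H\log(NH)$, ERM-VI-LCB computes $\Vhat:=\That^k0$ and returns a policy with $\pihat(s)\in\argmax_a\That_{s,a}(\Vhat)$, ties being broken arbitrarily. Since $\|\That0\|\le1$, contraction gives
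\begin{equation}\label{eq:residual}
\|\That\Vhat-\Vhat\|\le\gamma^k\le e^{-k/H}\le\frac1{NH}.
\end{equation}

\subsection{Performance Guarantee}

\begin{theorem}[Sample Complexity of ERM-VI-LCB]\label{thm:main}
Let $\beta\ne0$, $\delta\in(0,1)$, $\varepsilon\in(0,H]$, and $k\ge H\log(NH)$. If
\begin{equation}\label{eq:N}
N\ \ge\ \frac{\Cclipped}{\dmin}\bigg(\frac{2048\,H^2h}{\varepsilon^2}+\frac{128\,Hh'}{\varepsilon}\bigg)\ell,
\end{equation}
then, with probability at least $1-\delta$, we have $V^\star(s)-V^{\pihat}(s)\le\varepsilon$ for every $s\in\cS$.
\end{theorem}

\begin{remark}
Theorem~1 of \cite{BMT} asserts that $V^\star(\nu)-V^{\pihat}(\nu)\le\varepsilon$ with probability at least $1-2\delta$ whenever
\[
N\ \ge\ \frac{S\Cclipped}{\dmin}\bigg(\frac{c_1H^2h}{\varepsilon^2}+\frac{c_2Hh'}{\varepsilon}\bigg)\ell^2,
\]
and its proof takes $c_1=10240$ and $c_2=640$. Since $S\ell\ge1$, this condition implies \eqref{eq:N}, so their statement follows by averaging ours over $\nu$. Saving the factor $S$ does not conflict with the linear dependence on $S$ in their lower bound, because $1/\dmin\ge S$.
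\end{remark}

\section{Analysis: Proof of Theorem \ref{thm:main}}
\label{sec:analysis}

\subsection{Preliminaries}

Assume \eqref{eq:N} from now on, and put $n_0:=N\dmin/(4\Cclipped)$. By \eqref{eq:coverage} and \eqref{eq:N}, for every $s$,
\begin{equation}\label{eq:n0}
N\ \ge\ N\db(s,\pi^\star(s))\ \ge\ 4n_0,\qquad n_0\ \ge\ \bigg(\frac{512\,H^2h}{\varepsilon^2}+\frac{32\,Hh'}{\varepsilon}\bigg)\ell\ \ge\ \ell .
\end{equation}

We begin with the estimation error for a vector that does not depend on the samples.

\begin{lemma}[Concentration of the ERM]\label{lem:erm}
Fix $v\in\cV$ and $t>0$, and let $\widehat q$ be the empirical distribution of $n\ge1$ independent draws from $q\in\Delta(\cS)$. With probability at least $1-2e^{-t}$,
\[
|\rho_{\widehat q}(v)-\rho_q(v)|\le2\sqrt{ht/n}.
\]
\end{lemma}

At each pair $(s,a)$ we apply this lemma to just two vectors. One is $V^\star$. The other is the \emph{hybrid value} $U^{s,a}$, defined as the unique solution $U\in\cV$ (Lemma~\ref{lem:comparison}) of
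\begin{equation}\label{eq:hybrid}
U(s)=\cT_{s,a}(U),\qquad U(x)=(\That U)(x)\quad\text{for all }x\ne s.
\end{equation}
These equations use the true kernel at $s$, so they do not involve the next states observed from $s$.

Let $E$ be the event that $N(s,\pi^\star(s))\ge n_0$ for all $s$ and
\begin{equation}\label{eq:E}
|\widehat\rho_{s,a}(v)-\rho_{s,a}(v)|\le b(s,a)\qquad\text{for all }(s,a)\text{ and }v\in\{V^\star,U^{s,a}\}.
\end{equation}

\begin{lemma}[Event $E$]\label{lem:event}
$\PP(E)\ge1-\delta$.
\end{lemma}

Although $E$ does not mention $\Vhat$, it is enough for pessimism. The reason is that if $\Vhat(s)$ exceeds its true backup under $a=\pihat(s)$, then $\Vhat$ must lie within $1/N$ of $U^{s,a}$, which equals its true backup at $s$.

\begin{lemma}[Pessimism]\label{lem:pessimism}
On $E$, we have $\Vhat\le\cT^{\pihat}\Vhat+2/N$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

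\begin{proof}
By Lemma~\ref{lem:event}, it suffices to argue on $E$. Lemma~\ref{lem:pessimism} and \eqref{eq:comparison} with $F=\cT^{\pihat}$ give
\begin{equation}\label{eq:first}
\Vhat\le V^{\pihat}+\frac{2H}N.
\end{equation}
Next let $b^\star:=\max_sb(s,\pi^\star(s))$. For any $s$ and $a=\pi^\star(s)$, the bound \eqref{eq:E} with $v=V^\star$ gives
\[
V^\star(s)=R(s,a)+\gamma\rho_{s,a}(V^\star)\le\That_{s,a}(V^\star)+2b(s,a)\le(\That V^\star)(s)+2b^\star .
\]
Hence \eqref{eq:residual} and \eqref{eq:comparison} with $F=\That$ give
\begin{equation}\label{eq:second}
V^\star\le\Vhat+2Hb^\star+\frac1N.
\end{equation}
Finally, $N(s,\pi^\star(s))\ge n_0$ for all $s$, so \eqref{eq:n0} and $h'\ell\ge1$ yield
\[
b^\star\le4\sqrt2\Bigg(\sqrt{\frac{h\ell}{n_0}}+\frac{h'\ell}{n_0}\Bigg)+\frac4N\le\frac{\varepsilon}{4H}+\frac{\varepsilon}{5H}+\frac4N,
\qquad \frac HN\le\frac H{4n_0}\le\frac\varepsilon{128}.
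\]
Combining these estimates with \eqref{eq:first} and \eqref{eq:second}, we obtain
\[
V^\star-V^{\pihat}\le2Hb^\star+\frac{3H}N\le\Big(\frac12+\frac25+\frac{11}{128}\Big)\varepsilon\le\varepsilon.\qedhere
\]
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The guarantee of \cite{BMT} for ERM-VI-LCB follows from a lower bound on $S$ counts and from concentration at two vectors per state-action pair, all supplied by one Chernoff bound. The formula for the ERM is used only in Lemma~\ref{lem:erm}. The other steps depend on it only through \eqref{eq:rho}, so they carry over to other recursive risk measures with these properties, given a concentration bound and a matching count-based penalty. Our bound retains the factor $1/\dmin$, and we do not settle the question, raised in \cite{BMT}, of whether it can be avoided.

\appendix

\section{Proofs of the Lemmas}

\subsection{Proof of Lemma \ref{lem:comparison}}

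\begin{proof}
Put $m:=\|[u-w]_+\|$, so that $u\le w+m$. By \eqref{eq:rho}, every $\rho_q$ maps $\cV$ into $[0,H]$ and satisfies $\rho_q(u)\le\rho_q(w)+m$. The claim about the range of $\phi$ follows from $1+\gamma H=H$. Inequality \eqref{eq:contraction} follows because the relation $\phi(u)\le\phi(w)+\gamma m$ survives adding constants, taking positive parts, and taking maxima. Thus $F$ is a $\gamma$-contraction, and Banach's theorem gives the fixed point. Under the hypotheses of \eqref{eq:comparison},
\[
u-w\le Fu-Fw+c+c'\le\gamma m+c+c'.
\]
The right-hand side is nonnegative, so $m\le\gamma m+c+c'$, that is, $m\le H(c+c')$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:erm}}

\begin{proof}
Let $\kappa:=e^{|\beta|H}-1$, so that $\kappa^2/(1+\kappa)=\beta^2h$. Take $c=H$ if $\beta>0$ and $c=0$ if $\beta<0$. Then $e^{-\beta(v(x)-c)}=1+\kappa f(x)$ for a function $f:\cS\to[0,1]$. For every $p\in\Delta(\cS)$, therefore,
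\[
\rho_p(v)=c-\frac1\beta\,g\Big(\sqrt{\E_p[f]}\Big),\qquad\text{where } g(y):=\log(1+\kappa y^2).
\]
For $y\in[0,1]$ we have $1+\kappa y^2\ge\sqrt{1+\kappa y^2}\ge y\sqrt{1+\kappa}$, and so
\[
0\le g'(y)=\frac{2\kappa y}{1+\kappa y^2}\le\frac{2\kappa}{\sqrt{1+\kappa}}=2|\beta|\sqrt h.
\]
Hence $|\rho_{\widehat q}(v)-\rho_q(v)|\le2\sqrt h\,\big|\sqrt{\E_{\widehat q}[f]}-\sqrt{\E_q[f]}\big|$, and Lemma~\ref{lem:sqrt} below completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:event}}

\begin{proof}
Fix $(s,a)$ and $v\in\{V^\star,U^{s,a}\}$. Condition on all the pairs $(s_i,a_i)$, and on the next states $s_i'$ of all samples with $s_i\ne s$. This fixes every count, every penalty, and the rows of $\widehat P$ at states other than $s$. By \eqref{eq:hybrid} it also fixes $v$. The $N(s,a)$ next states observed at $(s,a)$ remain independent draws from $P(\cdot|s,a)$.

If $b(s,a)=H$, the inequality in \eqref{eq:E} holds because both risks lie in $[0,H]$. Otherwise $N(s,a)\ge1$ and $b(s,a)\ge2\sqrt{h\ell/N(s,a)}$, so by Lemma~\ref{lem:erm} it fails with conditional probability at most $2e^{-\ell}$. The same bound then holds unconditionally.

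Next fix $s$, and apply Lemma~\ref{lem:sqrt} to the $N$ indicators of $(s_i,a_i)=(s,\pi^\star(s))$. With probability at least $1-2e^{-\ell}$,
\[
\sqrt{N(s,\pi^\star(s))}\ \ge\ \sqrt{N\db(s,\pi^\star(s))}-\sqrt\ell\ \ge\ 2\sqrt{n_0}-\sqrt{n_0}=\sqrt{n_0},
\]
where the second inequality uses \eqref{eq:n0}. There are $2SA+S$ conditions in all, and $N\ge4$ by \eqref{eq:n0}. Thus $\PP(E^c)\le6SAe^{-\ell}=3\delta/(2NH)\le\delta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pessimism}}

\begin{proof}
Fix $s$, and put $a:=\pihat(s)$, $U:=U^{s,a}$, and $m:=\|U-\Vhat\|$. We may assume $\cT_{s,a}(\Vhat)\le\Vhat(s)$, since otherwise there is nothing to prove at $s$. The bound \eqref{eq:E} holds for all actions, so it applies to the data-dependent action $a$. Together with $\cT_{s,a}(U)\ge0$, it gives
\[
\That_{s,a}(U)\le\cT_{s,a}(U)=U(s).
\]
Also, $(\That\Vhat)(s)=\That_{s,a}(\Vhat)$ because $a$ is greedy. Using these facts with \eqref{eq:contraction}, \eqref{eq:residual}, and \eqref{eq:hybrid}, we bound every coordinate of $U-\Vhat$:
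\begin{alignat*}{2}
U(s)-\Vhat(s)&\le\cT_{s,a}(U)-\cT_{s,a}(\Vhat)&&\le\gamma m,\\
\Vhat(s)-U(s)&\le\That_{s,a}(\Vhat)-\That_{s,a}(U)+\tfrac1{NH}&&\le\gamma m+\tfrac1{NH},\\
|U(x)-\Vhat(x)|&\le|(\That U)(x)-(\That\Vhat)(x)|+\tfrac1{NH}&&\le\gamma m+\tfrac1{NH}\qquad(x\ne s).
\end{alignat*}
Therefore $m\le\gamma m+1/(NH)$, that is, $m\le1/N$. We conclude that
\[
\Vhat(s)\le U(s)+m=\cT_{s,a}(U)+m\le\cT_{s,a}(\Vhat)+\frac2N.\qedhere
\]
\end{proof}

\section{Supporting Lemma}

The following form of the Chernoff bound is classical; see \cite{okamoto} for the binomial case.

\begin{lemma}[Square-root Chernoff Bound]\label{lem:sqrt}
Let $\bar Z$ be the average of i.i.d.\ random variables $Z_1,\dots,Z_n\in[0,1]$ with mean $\mu$. For every $t>0$,
\[
\PP\Big(\big|\sqrt{\bar Z}-\sqrt\mu\big|>\sqrt{t/n}\Big)\le2e^{-t}.
\]
\end{lemma}

\begin{proof}
The claim is trivial if $\mu=0$, so let $\mu>0$. Given $z>0$, define $\lambda$ by $e^\lambda=\sqrt{z/\mu}$. By convexity, $\E[e^{\lambda Z_i}]\le1+\mu(e^\lambda-1)\le\exp(\mu(e^\lambda-1))$. Markov's inequality and $-\lambda\le e^{-\lambda}-1$ then give
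\[
\PP(\lambda\bar Z\ge\lambda z)\le\exp\Big(n\mu(e^\lambda-1)+nz(e^{-\lambda}-1)\Big)=\exp\Big(-n\big(\sqrt z-\sqrt\mu\big)^2\Big).
\]
For the upper tail take $\sqrt z=\sqrt\mu+\sqrt{t/n}$, so that $\lambda>0$. The lower tail is empty unless $\sqrt\mu>\sqrt{t/n}$, and in that case take $\sqrt z=\sqrt\mu-\sqrt{t/n}$, so that $\lambda<0$.
\end{proof}

\end{document}
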